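# Long-horizon robust extrapolation of sequences with stationary increments: least favorable spectra under moment constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax linear estimation of $\xi(N)$ from the values $\xi(m)$, $m<0$, of a real sequence with stationary $n$th increments, $n\ge1$. Only a strictly positive sequence of $M+1$ trigonometric moments of the spectrum is known. For $N=0$ the least favorable spectrum is Burg's maximum entropy density. We determine what it becomes as $N\to\infty$ with the moments fixed. It collapses onto $M+1$ lines, one at zero frequency, whose masses are values of Capon's spectrum. Two terms of the minimax error are found. For $n\ge2$ and large $N$ the least favorable spectrum is unique and has a density. Its lines at nonzero frequencies are asymptotically Lorentzian, with heights proportional to Burg's spectrum. For $n=1$ the rescaled lines at nonzero frequencies have no limit, and we determine all their subsequential limits.

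**Keywords:** Stationary increments; Minimax-robust estimate; Least favorable spectral density; Maximum entropy; Capon spectrum; Szegő quadrature.

**Mathematics Subject Classification:** Primary: 60G25, 62M20, Secondary: 42A70, 47B35, 62M15

## 1. Introduction

The spectral theory of processes with stationary $n$th increments goes back to Yaglom (1955). Its prediction formulas require a known spectrum. Grenander (1957) treated prediction as a game in which only the power of a stationary process is known. Other classes of spectra, multistep prediction and connections with ARMA models were studied by Hosoya (1978), Vastola and Poor (1984), Franke and Poor (1984) and Franke (1985a, 1985b).

A particularly natural class is $D_M$, which consists of the spectral densities with prescribed moments $\rho_0,\dots,\rho_M$. Two classical functions are attached to it. The maximum entropy density $f_B$ of Burg (1975) maximizes the one-step prediction error; see Georgiou (2007) for this formulation. The spectrum $f_C$ of Capon (1969) is the Christoffel function, the largest mass that the moments allow at a given frequency (Krein and Nudel'man, 1977). The two were compared as spectral estimates by Lacoss (1971) and Burg (1972). Karlsson and Georgiou (2013) measured the size of the class.

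Moklyachuk (2015, Section 4.4) gave equations for least favorable densities in $D_M$ for the extrapolation of stationary sequences. Luz and Moklyachuk (2013, Section 6) did so for sequences with stationary increments, and obtained densities of ARMA$(M,N)$ form. Their statements are conditional on the solvability of these equations and concern a fixed horizon.

In this article we ask where the least favorable spectrum goes when the horizon grows. The question is specific to nonstationary sequences: for a stationary sequence with a Szegő density, the prediction error just tends to the variance. For $n\ge1$ Burg's density gives an error $O(N^{2n-1})$, whereas the minimax error turns out to have order $N^{2n}$. With $n$, $M$ and the moments fixed, we prove the following.

1. The least favorable spectra converge to $\sum_{j=0}^M f_C(\lambda_j)\delta_{\lambda_j}$, where $\lambda_0=0,\lambda_1,\dots,\lambda_M$ are Szegő quadrature nodes. The minimax error is $f_C(0)\|V^n\|^2(N+\mathrm{const}+o(1))^{2n}$, where $V$ is the Volterra operator and the constant is explicit (Theorem 4.1).
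2. For $n\ge2$ the lines at $\lambda_1,\dots,\lambda_M$ are asymptotically Lorentzian. Their **areas are Capon's spectrum and their heights are proportional to Burg's spectrum** (Theorem 5.1).
3. For $n=1$ the shape of the line at $\lambda_j\ne0$ oscillates with the phase $N\lambda_j$. It is given by a variational problem, except in one explicit critical case (Theorem 6.1).

To our knowledge these results are new. Section 3 first puts the fixed-horizon problem on an unconditional footing. The ARMA form found there is the known one, and the tools are standard convex duality and analytic interpolation. In each section the proof comes first, and the theorem records what has been proved.

## 2. Stationary increments and the moment class

Put $z=e^{-i\lambda}$. Measures live on the unit circle, and densities are taken with respect to $d\lambda/2\pi$. We write $x_k$ for the Taylor coefficients of $x$, and $\|x\|$, $\langle x,y\rangle$ for the norm and inner product of the Hardy space $H^2$. The disc algebra is $\mathcal A$. Truncation to degree at most $N$ is $\Pi$, and $T(c)$ is the matrix of $x\mapsto\Pi(cx)$ on polynomials of degree at most $N$.

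Let $\xi(m)$ be a real sequence whose increments $\xi^{(n)}(m)=\sum_l(-1)^l\binom nl\xi(m-l)$ are wide sense stationary with mean zero. Its spectral measure $F$ is the even measure defined by
$$\mathsf E\,\xi^{(n)}(m+k)\,\xi^{(n)}(m)=\int e^{i\lambda k}\,|w(e^{-i\lambda})|^2\,dF(\lambda).$$
In Luz and Moklyachuk (2013), $w$ is the outer function with $w(0)>0$ and $|w(e^{-i\lambda})|=|1-e^{-i\lambda}|^n/|\lambda|^n$ on $[-\pi,\pi]$. We call this the *standard weight*. We use only the following properties:

**(W)** The function $w\in\mathcal A$ has real coefficients and no zeros in the closed disc, $w(1)=1$, and $(1-w)/(1-z)\in\mathcal A$.

The value of the last quotient at $1$ is denoted by $w'(1)$. The standard weight satisfies (W), because $\log|w|$ is even, Lipschitz on the circle, and analytic near $\lambda=0$, where it vanishes. The choice $w\equiv1$ is also allowed. The moments are then autocovariances of the increments. Condition (W) is assumed throughout.

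For a nonzero real functional $A_N\xi=\sum_{k=0}^Na(k)\xi(k)$ put
$$b(z)=\frac{w(z)}{(1-z)^n}\sum_{k=0}^Na(N-k)z^k .$$
The functional is the sum of a combination of $\xi(-1),\dots,\xi(-n)$ and a combination of $\xi^{(n)}(0),\dots,\xi^{(n)}(N)$. The first part is known, and the second is estimated by filtering past increments. The error is then the output at time $N$ of a filter $E/w$ applied to $\xi^{(n)}$, where $\Pi E=\Pi b$.

We call $E$ *admissible* if $E\in\mathcal A$ has real coefficients and $\Pi E=\Pi b$. The mean square error is $\Delta(E;F)=\int|E|^2dF$. Kolmogorov's prediction formula states that
$$\Delta(F):=\inf_E\Delta(E;F)=\|\Pi(b\varphi)\|^2. \tag{1}$$
Here $\varphi$ is the outer function with $\varphi(0)>0$ for which $|\varphi|^2$ is the density of the absolutely continuous part of $F$. We put $\varphi=0$ if the logarithm of that density is not integrable. Since $\Pi(bx)=\Pi(Ex)$, every $x\in H^2$ with real coefficients satisfies
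$$\|\Pi(bx)\|^2\le\Delta(|x|^2d\lambda/2\pi). \tag{2}$$

Fix real $\rho_0,\dots,\rho_M$ such that the matrix $(\rho_{|k-l|})_{k,l=0}^M$ is positive definite. Let $\overline D_M$ be the set of even measures with $\int\cos k\lambda\,dF=\rho_k$ for $0\le k\le M$. The class $D_M$ consists of its absolutely continuous members. If $\deg q\le M$, then $\|q\|_\rho^2=\int|q|^2dF$ is the same for all $F\in\overline D_M$.

**Definition 2.1.** A measure maximizing $\Delta(F)$ on $\overline D_M$ is *least favorable*. An admissible $E$ minimizing $\max_{F\in\overline D_M}\Delta(E;F)$ is *minimax*.

Let $P_0,\dots,P_M$ be the orthonormal polynomials for $\|\cdot\|_\rho$, and let $K(z,\zeta)=\sum_kP_k(z)\overline{P_k(\zeta)}$. Define
$$f_B(\lambda)=|P_M(z)|^{-2},\qquad f_C(\lambda)=\frac1{K(z,z)},\qquad q_*(z)=\frac{K(z,1)}{K(1,1)},\qquad \Psi_*=(1-z)q_* .$$

We use three classical facts (Jones, Njåstad and Thron, 1989; Simon, 2005).

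- The density $f_B$ belongs to $D_M$.
- The polynomial $\Psi_*$ has $M+1$ simple zeros $z_j=e^{-i\lambda_j}$ on the circle, with $z_0=1$. The measure $F_*=\sum_jm_j\delta_{\lambda_j}$, where $m_j=f_C(\lambda_j)$, belongs to $\overline D_M$.
- With $P_M^*(z)=z^MP_M(1/z)$, we have $(1-z\bar\zeta)K(z,\zeta)=P_M^*(z)\overline{P_M^*(\zeta)}-z\bar\zeta P_M(z)\overline{P_M(\zeta)}$.

The reproducing property of $K$ gives
$$\|q\|_\rho^2=m_0+\|q-q_*\|_\rho^2\quad\text{if }\deg q\le M,\ q(1)=1. \tag{3}$$
Also $q_*'(1)=\sum_{j\ge1}(1-z_j)^{-1}=M/2$, since the sum is real and each term has real part $1/2$.

The third fact with $\zeta=1$ gives $\Psi_*=m_0P_M(1)(P_M^*-zP_M)$. With $\zeta=z_j$ and $z\to z_j$ it then gives $1/m_j=|P_M(z_j)\Psi_*'(z_j)|/(m_0|P_M(1)|)$. The constants that will govern the line shapes are therefore
$$\alpha_j:=\frac{-1}{z_j\Psi_*'(z_j)},\qquad s_j:=\frac{nm_0|\alpha_j|^2}{m_j}=n\,\frac{f_C(\lambda_j)/f_B(\lambda_j)}{f_C(0)/f_B(0)},\qquad 1\le j\le M. \tag{4}$$

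## 3. Minimax-robust extrapolation at a fixed horizon

We need the Carathéodory–Fejér theorem (Foias and Frazho, 1990) in the following form. If $\sigma=\|T(c)\|>0$, exactly one analytic function bounded by $\sigma$ in the disc has the same first $N+1$ coefficients as $c$. It equals $\sigma B$, where $B$ is a Blaschke product of degree at most $N$.

Let $\mathcal Q$ be the set of nonzero real polynomials of degree at most $M$ with no zeros in the open disc. For $q\in\mathcal Q$ put $\sigma(q)=\|T(b/q)\|$. Then
$$\|\Pi(bx)\|\le\sigma(q)\|qx\|,\qquad x\in H^2. \tag{5}$$
Apply the theorem to $b/q$. The function $E_q=\sigma(q)qB$ is admissible, and
$$\Delta(E_q;F)=\sigma(q)^2\|q\|_\rho^2\quad\text{for all }F\in\overline D_M. \tag{6}$$

The functional $\Delta(F)$ is an infimum of weakly continuous linear functionals. It therefore attains its maximum $\Delta_N$ on the weakly compact set $\overline D_M$. Taking the density $f_B$ in (1) shows that $\Delta_N>0$.

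As a function of the moment vector, this maximum is concave and positively homogeneous on the cone of moment vectors. The point $\rho$ is interior to the cone, so there is a supporting linear functional at $\rho$. This functional is a cosine polynomial $\Lambda$ of degree at most $M$ such that
$$\Delta(F)\le\int\Lambda\,dF\ \text{ for all even }F,\qquad \int\Lambda\,dF=\Delta_N\ \text{ on }\overline D_M .$$
The first inequality forces $\Lambda\ge0$. By the Fejér–Riesz theorem, $\Lambda=|q|^2$ with $q\in\mathcal Q$. Now (2) gives $\|\Pi(bx)\|\le\|qx\|$ for real $x$. Since $q$ is outer, $qH^2$ is dense in $H^2$, and so $\sigma(q)\le1$. Comparison with (6) shows that $\Delta_N=\min_{\mathcal Q}\sigma(q)^2\|q\|_\rho^2$.

Let $q$ be any minimizer and $\sigma=\sigma(q)$. Let $F$ be least favorable, and put $r=q\varphi$. Then
$$\Delta_N=\sigma^2\|\Pi(Br)\|^2\le\sigma^2\|\Pi r\|^2\le\sigma^2\|r\|^2\le\sigma^2\int|q|^2dF=\Delta_N .$$
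Equality holds throughout. Thus $r$ and $Br$ are polynomials of degree at most $N$, the vector $r$ maximizes $\|T(b/q)r\|/\|r\|$, and the singular part of $F$ is carried by the zeros of $q$. Conversely, (2) shows that any $F\in\overline D_M$ of this form has $\Delta(F)\ge\sigma^2\|r\|^2=\Delta_N$.

Finally, every minimax $E$ minimizes $\Delta(\cdot\,;F)$ for a least favorable $F$. The density of such an $F$ is positive almost everywhere, so strict convexity makes $E$ unique. Its outer factor $q$ is then unique up to a constant. We have proved the following.

**Theorem 3.1.** *For every nonzero real functional $A_N\xi$, the minimax error on $\overline D_M$ is*
$$\Delta_N=\min_{q\in\mathcal Q}\|q\|_\rho^2\,\|T(b/q)\|^2 .$$
*The minimizer $q$ is unique up to a constant factor, and $E_q$ is the unique minimax error function. Least favorable measures exist. They are exactly the members of $\overline D_M$ that consist of a density $|r/q|^2$ and possibly atoms at zeros of $q$ on the circle, where $r$ is a real top right singular vector of $T(b/q)$.*

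**Remark 3.1.** The supremum of $\Delta(F)$ over densities is also $\Delta_N$. Indeed, keep $1-\varepsilon$ times the density of a least favorable measure. The remaining moments are positive definite, so their Burg density can supply them. The resulting member of $D_M$ has error at least $(1-\varepsilon)\Delta_N$. Hence a least favorable density in $D_M$ exists exactly when some least favorable measure has no atoms.

**Example 3.1.** Take $w\equiv1$, $n=M=1$, $\rho_1<0$, $N=2L-1$ and $A_N\xi=\xi(N)$. For $q=1+z$ we have $b/q=1/(1-z^2)$. The matrix $T(b/q)$ consists of two copies of the $L\times L$ triangular matrix of ones. That matrix has norm $1/(2\sin\frac{\pi}{4L+2})$ and a unique positive unit top singular vector $y$.

The measure
$$F=(\rho_0+\rho_1)\,|y(z^2)|^2\,\frac{d\lambda}{2\pi}+|\rho_1|\,\delta_\pi$$
lies in $\overline D_1$, and by (2) it attains the bound (6). So $q$ is the minimizer and
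$$\Delta_N=\frac{\rho_0+\rho_1}{2\sin^2\frac{\pi}{2N+4}} .$$
Every top singular vector has the form $(c_0+c_1z)y(z^2)$, and integrability of $|r/q|^2$ forces $c_0=c_1$. Thus $F$ is the only least favorable measure, and no least favorable density exists. Since $a\mapsto\Pi b$ is a bijection, the same failure occurs for the standard weight with a suitable functional.

## 4. Least favorable spectra at long horizons

From now on $A_N\xi=\xi(N)$, so that $b=w(1-z)^{-n}$. We let $N\to\infty$ and choose any least favorable measures $F_N$, with absolutely continuous parts $f_N$. Dependence on $N$ is usually suppressed, and constants $C$ do not depend on $N$.

### 4.1. Rescaling

Let $Vx(t)=\int_0^tx$ on $L^2(0,1)$, and put $\nu=\|V^n\|$; for this norm see Thorpe (1998). Functions on $(0,1)$ are extended by zero, and $\hat x(\omega)=\int_0^\infty x(t)e^{-i\omega t}dt$.

The operator $\mathcal Hx(t)=(V^nx)(1-t)$ is compact and self-adjoint, and its square has a positive kernel. By Jentzsch's theorem, $\nu^2$ is a simple eigenvalue of $\mathcal H^2$ with a positive unit eigenfunction $g$. Hence $\mathcal Hg=\nu g$. It follows that $g$ is smooth on $[0,1]$ and $g(1)=0$. For $n=1$ we have $\nu=2/\pi$ and $g=\sqrt2\cos(\pi t/2)$.

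By scaling, $\int_0^1g(t)(V^ng)(L-t)\,dt\le\nu L^n$ for $L>0$, where $V^ng$ is computed on the half-line and vanishes at negative arguments. Equality holds at $L=1$. Differentiating there gives
$$-\int_0^1gg'=n,\qquad g(0)^2=2n. \tag{7}$$

For $|\zeta|=1$ define an isometry $R_\zeta:H^2\to L^2(0,\infty)$ by
$$R_\zeta x(t)=\sqrt N\,\zeta^kx_k,\qquad k=\lfloor Nt\rfloor .$$

**Lemma 4.1.** *(a) Suppose that $x=x^{(N)}$ is bounded in $H^2$ and $v=v^{(N)}\to v_*$ in $\mathcal A$. Then $R_\zeta(vx)-v_*(\zeta)R_\zeta x\to0$ weakly. The convergence is strong if $R_\zeta x$ converges strongly.*

*(b) For $l\ge1$, $N^{-l}R_1T((1-z)^{-l})\Pi R_1^*\to V^l$ in operator norm.*

*Proof.* Multiplication by $z$ becomes $\zeta$ times translation by $1/N$. These translations and their adjoints tend strongly to the identity. This proves (a) for polynomials, which are dense in $\mathcal A$. In (b) the integral kernels converge in $L^2$, because $(1-z)^{-l}$ has coefficients $\binom{k+l-1}{l-1}$. ∎

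### 4.2. The leading term

Suppose that a fixed $q$ has no zeros in the closed disc. By (W), $w/q=1/q(1)+(1-z)v$ with $v\in\mathcal A$. Lemma 4.1(b) gives $\sigma(q)\sim\nu N^n/|q(1)|$. Taking $q(z)=q_*(\varrho z)$ and then $\varrho\uparrow1$, we obtain $\limsup N^{-2n}\Delta_N\le m_0\nu^2$.

For the lower bound define $\mathbf g_k=N^{-1/2}g(k/N)$ for $0\le k\le N$. Apply (5) to $x=\mathbf g$ and the minimizer $q$, normalized by $\|q\|_\rho=1$. Lemma 4.1 gives
$$\nu+o(1)\le N^{-n}\Delta_N^{1/2}\,\bigl(|q(1)|+o(1)\bigr).$$
By (3), $|q(1)|\le m_0^{-1/2}$. Hence $\Delta_N\sim m_0\nu^2N^{2n}$ and $|q(1)|\to m_0^{-1/2}$.

**From now on the minimizer is normalized by $q(1)=1$.** Then (3) yields
$$q\to q_*,\qquad \sigma\sim\nu N^n. \tag{8}$$

### 4.3. The numerator

Write $H(c)=(c_{N-k-l})_{k,l=0}^N$, where coefficients with negative index are zero. This symmetric matrix is $T(c)$ with its rows reversed. Let $r=q\varphi$ correspond to $F_N$, and put $\tilde r=\sigma^{-1}H(b/q)r$. Then $H(b/q)\tilde r=\sigma r$.

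The polynomial $\tilde r$ is the reversal of $Br$, so $|\tilde r|=|r|$ on the circle. Thus $\tilde\varphi=\tilde r/q$ lies in $H^2$, and $\|\tilde\varphi\|^2=\|\varphi\|^2\le\rho_0$. We have
$$\sigma r_k=(b\tilde\varphi)_{N-k},\qquad \sigma\tilde r_k=(b\varphi)_{N-k},\qquad k\ge0. \tag{9}$$

Put $\Psi=(1-z)q$ and $u=\Psi\varphi=(1-z)r$. Taking differences in (9) gives
$$u_0=r_0,\qquad u_k=-\sigma^{-1}y_{N+1-k}\ \ (k\ge1),\qquad y=\Pi\bigl(w(1-z)^{1-n}\tilde\varphi\bigr). \tag{10}$$
Since $\|y\|\le CN^{n-1}$, we obtain the basic estimate
$$\|u-u_0\|\le C/N. \tag{11}$$
The same relations hold with the roles of $\varphi$ and $\tilde\varphi$ exchanged.

By (11), $\sqrt N|r_k-r_l|\le C(|k-l|/N)^{1/2}$, and $r_{N+1}=0$. So along a subsequence $R_1r$ and $R_1\tilde r$ converge uniformly to functions $\gamma$ and $\tilde\gamma$ supported on $[0,1]$. Moreover $\|\gamma\|^2=\lim\|q\|_\rho^2=m_0$.

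By Lemma 4.1(a), $R_1\varphi$ and $R_1(w\varphi)$ tend weakly to $\gamma$. Lemma 4.1(b), compactness of $V^n$ and (9) give $\mathcal H\gamma=\nu\tilde\gamma$, and likewise $\mathcal H\tilde\gamma=\nu\gamma$. Since $r_0>0$, both limits equal $\sqrt{m_0}\,g$. Therefore, along the full sequence,
$$R_1r,\ R_1\tilde r\to\sqrt{m_0}\,g\ \text{ uniformly},\qquad \sqrt Nr_0,\ \sqrt N\tilde r_0\to\kappa:=\sqrt{2nm_0}. \tag{12}$$

In particular $\int|\Psi|^2dF_N=\|u\|^2\to0$. Every weak limit of $F_N$ is thus carried by $z_0,\dots,z_M$. The moments determine a measure on these points, so $F_N\to F_*$ weakly.

Fix $\delta>0$ such that the arcs $|\lambda-\lambda_j|\le\delta$ are disjoint. Let $G_{j,N}$ be the image of the restriction of $F_N$ to the $j$th arc under $\lambda\mapsto\omega=N(\lambda-\lambda_j)$. We call it the *rescaled line*. Its mass tends to $m_j$.

By (12), $N^{-1}f_N(\omega/N)\to m_0|\hat g(\omega)|^2$ pointwise. The limit has mass $m_0$ with respect to $d\omega/2\pi$. Scheffé's lemma therefore gives convergence of $G_{0,N}$ in total variation.

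### 4.4. The denominator

For large $N$ the polynomial $q$ has simple zeros
$$\zeta_j=z_je^{p_j/N},\qquad \operatorname{Re}p_j\ge0,\qquad \varepsilon:=\max_j|p_j|/N\to0 .$$
For $1\le j\le M$ put
$$\beta_j=\frac{-1}{\zeta_j\Psi'(\zeta_j)},\qquad \ell_j=\frac{\beta_j\Psi}{1-z/\zeta_j},\qquad \phi_j=\ell_j\varphi .$$
Then $\beta_j\to\alpha_j$, and $\ell_j$ is the Lagrange polynomial of $\zeta_j$ for the nodes $1,\zeta_1,\dots,\zeta_M$. The functions $\phi_j$ are bounded in $H^2$ and satisfy
$$(1-z/\zeta_j)\phi_j=\beta_ju. \tag{13}$$

We compute $\langle\phi_j,r\rangle$ in two ways. First, $\ell_j\bar q$ is a trigonometric polynomial of degree at most $M$ that vanishes at the atoms of $F_N$. Hence
$$\langle\phi_j,r\rangle=\int\ell_j\bar q\,dF_*=m_j\overline{q(z_j)}+O(\varepsilon^2),\qquad q(z_j)=\frac{p_j}{N\beta_j(1-\zeta_j)}+O(\varepsilon^2).$$
Here we used $\ell_j(1)=0$, together with $q(z_i)=O(\varepsilon)$ and $\ell_j(z_i)=\delta_{ij}+O(\varepsilon)$ for $i\ge1$.

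Second, $1-1/\zeta_j=(1-z/\zeta_j)+\zeta_j^{-1}z\overline{(1-z)}$ on the circle. Also $\langle u,r\rangle=\|u\|^2/2$, because $r$ is real. So (13) gives
$$(1-1/\zeta_j)\langle\phi_j,r\rangle=\tfrac12\beta_j\|u\|^2+\zeta_j^{-1}\langle z\phi_j,u\rangle .$$
Combining the two expressions, we find
$$\frac{m_j\bar p_j}{|\beta_j|^2}=\frac N2\|u\|^2+\frac N{\beta_j\zeta_j}\langle z\phi_j,u-u_0\rangle+O(N\varepsilon^2). \tag{14}$$

By (11) and (12), the first two terms on the right are bounded. Thus $N\varepsilon\le C+CN\varepsilon^2$. Since $\varepsilon\to0$, this implies
$$p_j=O(1),\qquad q-q_*=O(1/N),\qquad \|q\|_\rho^2=m_0+O(N^{-2}). \tag{15}$$

### 4.5. The second term of the error

Put $v=(w-q)/(1-z)$. It converges in $\mathcal A$ to a function $v_*$ with $v_*(1)=M/2-w'(1)$, and
$$b\varphi=(1-z)^{-n}r+(1-z)^{1-n}v\varphi .$$
Let $H_l=H((1-z)^{-l})$, $r_+=r+\tilde r$ and $\varphi_+=\varphi+\tilde\varphi$. Adding the equations (9) and pairing with $\mathbf g$ gives
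$$\sigma\langle r_+,\mathbf g\rangle=\langle r_+,H_n\mathbf g\rangle+\langle v\varphi_+,H_{n-1}\mathbf g\rangle. \tag{16}$$

For $n\ge2$ we have $\binom{m+n-1}{n-1}=\frac{m^{n-1}}{(n-1)!}+\frac n2\frac{m^{n-2}}{(n-2)!}+\cdots$. The trapezoidal rule and $\mathcal Hg=\nu g$ give, uniformly in $t=k/N\in[0,1]$,
$$\sqrt N(H_n\mathbf g)_k=\nu N^ng(t)+N^{n-1}\Bigl(\frac{g(0)(1-t)^{n-1}}{2(n-1)!}-\frac{n\nu}2g'(t)\Bigr)+O(N^{n-2}),$$
$$\sqrt N(H_{n-1}\mathbf g)_k=-\nu N^{n-1}g'(t)+O(N^{n-2}).$$
Both formulas also hold for $n=1$, where $g(1-t)=-\nu g'(t)$.

Insert them in (16). We have $R_1r_+\to2\sqrt{m_0}\,g$ strongly and $R_1(v\varphi_+)\to2\sqrt{m_0}\,v_*(1)g$ weakly. Using (7) and $\int_0^1g(t)(1-t)^{n-1}dt=(n-1)!\,\nu g(0)$, we obtain
$$\sigma=\nu N^n+n\nu N^{n-1}\bigl(1+\tfrac n2+v_*(1)+o(1)\bigr).$$
Together with (15) this completes the proof of the following theorem.

**Theorem 4.1.** *Fix $n\ge1$, a weight satisfying (W), and positive definite moments $\rho_0,\dots,\rho_M$. As $N\to\infty$, the minimax error for $\xi(N)$ is*
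$$\Delta_N=f_C(0)\,\|V^n\|^2\Bigl(N+1+\frac{n+M}2-w'(1)+o(1)\Bigr)^{2n}.$$
*Any least favorable measures converge weakly to $\sum_{j=0}^Mf_C(\lambda_j)\delta_{\lambda_j}$. The rescaled line at zero converges in total variation to $f_C(0)|\hat g(\omega)|^2d\omega/2\pi$.*

For $w\equiv1$ and $n=M=1$ the formula reads $2\pi^{-2}(\rho_0+\rho_1)(N+2+o(1))^2$, in agreement with Example 3.1.

## 5. Line shapes for increments of order $n\ge2$

### 5.1. Local limits for any order

In this subsection $n\ge1$. Fix $j\ge1$ and put
$$\psi_N=\frac{R_{z_j}\phi_j}{\kappa\beta_j},\qquad U_N=\frac N\kappa R_{z_j}(u-u_0).$$
Both are bounded in $L^2(0,\infty)$, and $U_N$ vanishes beyond $1+2/N$. By (12) and (13), $\psi_N(0)\to1$ and
$$\psi_N\bigl(\tfrac kN\bigr)-e^{-p_j/N}\psi_N\bigl(\tfrac{k-1}N\bigr)=\tfrac1NU_N\bigl(\tfrac kN\bigr),\qquad k\ge1 .$$

Pass to a subsequence along which $p_j\to p$ and $U_N\to U$ weakly. Solving the recurrence shows that $\psi_N\to\psi$ locally uniformly, where
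$$\psi'+p\psi=U,\qquad \psi(0)=1,\qquad \psi\in L^2(0,\infty),\qquad U=0\text{ on }(1,\infty). \tag{17}$$

Since $u$ is real, the middle term on the right of (14) tends to $\kappa^2\int\psi\bar U$. The first term tends to $\kappa^2/2$. By (4), the limit of (14) is
$$\bar p=s_j\Bigl(1+2\int_0^1\psi\bar U\Bigr). \tag{18}$$

At $z=z_je^{-i\omega/N}$ we have, locally uniformly in $\omega$,
$$\sqrt Nu(z)\to\kappa\bigl(1+\hat U(\omega)\bigr)=\kappa(p+i\omega)\hat\psi(\omega),\qquad N\Psi(z)\to(p+i\omega)/\alpha_j .$$
As $\varphi=u/\Psi$, it follows that
$$N^{-1}f_N(\lambda_j+\omega/N)\to2m_js_j|\hat\psi(\omega)|^2 \tag{19}$$
locally uniformly on $\{\omega\in\mathbb R:p+i\omega\ne0\}$.

The measures $G_{j,N}$ are tight. Indeed, for large $K$ and $K\le|\omega|\le\delta N$ we have $|N\Psi|\ge|\omega|/C$, and so
$$N^{-1}f_N\le C\omega^{-2}\bigl(Nu_0^2+N|u-u_0|^2\bigr).$$
By (11) and (12), the integral of the right side over this range is at most $C/K$. The only possible atom is at $\zeta_j$, where $\omega$ is bounded. There are now two cases.

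- **If $\operatorname{Re}p>0$**, then $F_N$ eventually has no atom near $\lambda_j$. The measures $G_{j,N}$ converge in total variation to $2m_js_j|\hat\psi|^2d\omega/2\pi$. Comparing masses gives $\|\psi\|^2=1/(2s_j)$.
- **If $\operatorname{Re}p=0$**, then $\|\psi\|^2\le1/(2s_j)$. The measures $G_{j,N}$ converge weakly to $2m_js_j|\hat\psi|^2d\omega/2\pi$ plus an atom of mass $m_j(1-2s_j\|\psi\|^2)$ at $\omega=ip$.

It remains to identify $U$. Since $y$ is real, (10) gives, for almost every $t\in(1/N,1)$,
$$U_N(t)=-\frac{N}{\kappa\sigma}\,z_j^{N+1}\,\overline{(R_{z_j}y)(1+2/N-t)}. \tag{20}$$

### 5.2. The case $n\ge2$

The sequence $N^{1-n}y$ is bounded in $H^2$. Moreover,
$$\|(1-z)y\|\le\bigl\|\Pi\bigl(w(1-z)^{2-n}\tilde\varphi\bigr)\bigr\|+|y_N|=O(N^{n-3/2}),$$
where $y_N$ is estimated by the Cauchy–Schwarz inequality. Since $z_j\ne1$, Lemma 4.1(a) shows that $N^{1-n}R_{z_j}y\to0$ weakly.

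Thus $U=0$ by (20). Then $p=s_j>0$ by (18), and $\psi=e^{-s_jt}$ by (17). These limits do not depend on the subsequence.

For uniqueness, write
$$b/q=(1-z)^{-n}+(1-z)^{2-n}v/\Psi .$$
Partial fractions show that the coefficients of $1/\Psi$ are bounded uniformly in $N$. The matrix $T$ of the second summand therefore has norm $O(N^{n-1})$. By Lemma 4.1(b), the top singular value of $T(b/q)$ is simple for large $N$. Theorem 3.1 then determines $r$ up to a scalar, whose modulus is fixed by $\rho_0$. This proves the following.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, let $n\ge2$. For all large $N$ the least favorable measure for $\xi(N)$ is unique and has a density $f_N=|r/q|^2\in D_M$. The zeros of $q$ are $z_j\exp((s_j+o(1))/N)$, with $s_j$ given by (4). For $1\le j\le M$,*
$$\frac1Nf_N\Bigl(\lambda_j+\frac\omega N\Bigr)\to f_C(\lambda_j)\,\frac{2s_j}{s_j^2+\omega^2}$$
*locally uniformly, and the rescaled lines converge in total variation. In particular, the line at $\lambda_j$ has limiting mass $f_C(\lambda_j)$ and height*
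$$f_N(\lambda_j)\sim\frac{2N}n\,\frac{f_C(0)}{f_B(0)}\,f_B(\lambda_j).$$

## 6. Line shapes for increments of order one

Let $n=1$ and fix $j\ge1$. Define
$$\theta_j(N)=-\frac\pi2\,z_j^{N+1}\,\overline{\alpha_jw(z_j)} .$$
Its modulus is positive and does not depend on $N$.

Pass to a subsequence as in Section 5.1, along which also $\theta_j(N)\to\theta$. We may assume that the analogue of $\psi_N$ built from $\tilde\varphi$ converges too. Call its limit $\tilde\psi$. It satisfies equations of the form (17) with the same $p$.

Now $y=\Pi(w\tilde\varphi)$ and $\ell_j(z_j)\to1$. By Lemma 4.1(a), $R_{z_j}y\to\kappa\alpha_jw(z_j)\tilde\psi$ weakly on $(0,1)$. So (20) gives $U(t)=\theta\,\overline{\tilde\psi(1-t)}$, and the same holds with $\psi$ and $\tilde\psi$ exchanged. In terms of $Y(t)=\overline{\tilde\psi(1-t)}$,
$$\psi'+p\psi=\theta Y,\qquad Y'-\bar pY=-\bar\theta\psi\quad\text{on }(0,1),\qquad \psi(0)=Y(1)=1. \tag{21}$$
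In particular,
$$\psi''+(p-\bar p)\psi'=(|p|^2-|\theta|^2)\psi\quad\text{on }(0,1). \tag{22}$$

### 6.1. A variational principle

For complex $\chi$ in the Sobolev space $W^{1,2}(0,\infty)$ put
$$Q_p(\chi)=\int_0^\infty|\chi'+p\chi|^2-|\theta|^2\int_0^1|\chi|^2,\qquad J_p(\chi)=Q_p(\chi)-2\operatorname{Re}\bigl(\bar\theta\chi(1)\bigr).$$

Take $\chi\in C_c^\infty(0,\infty)$ and set $x_k=N^{-1/2}\bar z_j^{\,k}\chi(k/N)$. Applying (5) to $(1-z)x$ gives $\|\Pi(wx)\|\le\sigma\|\Psi x\|$. By Lemma 4.1(a), the left side tends to $|w(z_j)|\,\|\chi\|_{L^2(0,1)}$. Since $\Psi=\beta_j^{-1}\ell_j(1-z/\zeta_j)$, the right side tends to $\frac2\pi|\alpha_j|^{-1}\|\chi'+p\chi\|$. By density,
$$Q_p(\chi)\ge0\quad\text{whenever }\chi(0)=0. \tag{23}$$

If $h(0)=0$, integration by parts in (21) gives
$$\int_0^\infty(h'+ph)\overline{(\psi'+p\psi)}=\bar\theta h(1)+|\theta|^2\int_0^1h\bar\psi .$$
Consequently,
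$$J_p(\chi)=J_p(\psi)+Q_p(\chi-\psi)\quad\text{whenever }\chi(0)=1. \tag{24}$$

Finally, suppose that $\chi(0)=1$ and that $\int\chi'\bar\chi$ is real. This integral then equals $-1/2$, so
$$J_p(\chi)=J_0(\chi)-\operatorname{Re}p+|p|^2\|\chi\|^2. \tag{25}$$

### 6.2. The case $\operatorname{Re}p=0$

Square integrability of $\psi$ and $\tilde\psi$ forces $\psi(1)=\tilde\psi(1)=0$. Thus $Y(0)=0$, and (21) gives
$$\psi=e^{-pt}\cos|\theta|t,\qquad Y=-\frac{\bar\theta}{|\theta|}\,e^{-pt}\sin|\theta|t\qquad\text{on }[0,1].$$
Hence $\cos|\theta|=0$.

Apply (23) to $e^{-pt}h(t)$, where $h=\sin(\pi t/2)$ on $[0,1]$ and $h$ then decreases arbitrarily slowly to zero. This gives $|\theta|\le\pi/2$, so $|\theta|=\pi/2$.

Now $\int\psi\bar U=-1/2$, so $p=0$ by (18). The condition $Y(1)=1$ gives $\theta=-\pi/2$. Finally, $\psi=g/\sqrt2$ and $\|\psi\|^2\le1/(2s_j)$ give $s_j\le1$. We call the pair $(\theta,s_j)$ *critical* if
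$$\theta=-\pi/2\quad\text{and}\quad s_j\le1 .$$

### 6.3. The case $\operatorname{Re}p>0$

Substituting $U=\psi'+p\psi$ and $\|\psi\|^2=1/(2s_j)$ in (18) gives $\int\psi\bar\psi'=-1/2$. Thus $\psi$ belongs to
$$S_j=\Bigl\{\chi\in W^{1,2}(0,\infty):\ \chi(0)=1,\ \ \|\chi\|^2=\frac1{2s_j},\ \ \operatorname{Im}\int_0^\infty\chi'\bar\chi=0\Bigr\}.$$
By (23), (24) and (25), $\psi$ minimizes $J_0$ on $S_j$.

*The pair is not critical.* Suppose that it is, and put $\psi_0=g/\sqrt2$. The functions $\psi_0$ and $\sin(\pi t/2)$ solve (21) with $p=0$. The computation leading to (24) gives $J_0(\psi)=J_0(\psi_0)+Q_0(\psi-\psi_0)$.

On the other hand, $J_p(\psi)\le J_p(\psi_0)$. By (25) and $s_j\le1$, this implies $J_0(\psi)\le J_0(\psi_0)$. So $Q_0(\psi-\psi_0)\le0$. For $|\theta|=\pi/2$, Wirtinger's inequality shows that $Q_0(h)>0$ for every nonzero $h\in W^{1,2}(0,\infty)$ with $h(0)=0$. Hence $\psi=\psi_0$. But then (22) at $t=0$ gives $p=0$, a contradiction.

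*All minimizers have the same Fourier modulus.* Let $\chi\ne\psi$ be another minimizer, and write $p=s+i\tau$. By (24) and (25), $Q_p(\chi-\psi)=0$. Therefore $e^{i\tau t}(\chi-\psi)$ is a null vector of the nonnegative form $Q_s$. It is a multiple of a real, decaying, continuously differentiable solution of
$$\eta''=(s^2-|\theta|^2\mathbf 1_{(0,1)})\eta,\qquad \eta(0)=0,\quad\eta'(0)=1 .$$

Consider the three functions $\eta'$, $e^{i\tau t}\psi$ and $e^{i\tau t}\chi$. Each is continuous and equals $1$ at zero. Each solves this differential equation on $(0,1)$, by (22), and is a multiple of $e^{-st}$ on $[1,\infty)$. So each of the last two has the form $X=\eta'+d\eta$ with $d\in\mathbb C$. For such a function,
$$\|X\|^2=\|\eta'\|^2+|d|^2\|\eta\|^2,\qquad \operatorname{Im}\int X'\bar X=2\|\eta'\|^2\operatorname{Im}d,\qquad |\hat X|=|i\omega+d|\,|\hat\eta| .$$
The constraints in $S_j$ make the first two quantities equal to $1/(2s_j)$ and $\tau/(2s_j)$. They thus determine $|d|$ and $\operatorname{Im}d$, and hence $|\hat X|$. It follows that $|\hat\chi|=|\hat\psi|$.

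### 6.4. Dependence on the phase

In both cases (17) and (21) give $\psi'(1-)-\psi'(1+)=\theta$. Two integrations by parts yield
$$|\hat\psi(\omega)|^2=\omega^{-2}+2\omega^{-3}\operatorname{Im}\bigl(\psi'(0)-\theta e^{-i\omega}\bigr)+o(\omega^{-3}),\qquad\omega\to\infty .$$
The limiting line therefore determines $\theta$, and it is not Lorentzian. Since $z_j\ne1$, the sequence $\theta_j(N)$ has at least two limit points.

For a given $\theta$, the limit of $G_{j,N}$ found above does not depend on the further subsequences chosen. We have thus proved the following.

**Theorem 6.1.** *Under the assumptions of Theorem 4.1, let $n=1$ and $1\le j\le M$. Let $N\to\infty$ along a sequence on which $\theta_j(N)\to\theta$, and choose any least favorable measures for $\xi(N)$.*

*(i) Suppose that $\theta\ne-\pi/2$ or $s_j>1$. Then the functional*
$$\int_0^\infty|\chi'|^2-|\theta|^2\int_0^1|\chi|^2-2\operatorname{Re}\bigl(\bar\theta\chi(1)\bigr)$$
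*attains its minimum on $S_j$, and all its minimizers $\psi$ have the same $|\hat\psi|$. Eventually there is no atom near $\lambda_j$, and in total variation*
$$G_{j,N}\to2s_jf_C(\lambda_j)\,|\hat\psi(\omega)|^2\,\frac{d\omega}{2\pi}.$$

*(ii) Suppose that $\theta=-\pi/2$ and $s_j\le1$. Then, weakly,*
$$G_{j,N}\to f_C(\lambda_j)\Bigl(s_j|\hat g(\omega)|^2\frac{d\omega}{2\pi}+(1-s_j)\delta_0\Bigr).$$

*No limit is Lorentzian, and different values of $\theta$ give different limits. In particular, the full sequence $G_{j,N}$ does not converge.*

**Corollary 6.1.** *Let $n=1$, and suppose that $|\alpha_jw(z_j)|\ne1$ or $s_j>1$ for each $1\le j\le M$. Then for all large $N$ every least favorable measure for $\xi(N)$ has a density in $D_M$.*

*Proof.* No limit point of $\theta_j(N)$ is critical, so part (i) applies to every subsequence along which the phases converge. ∎

**Example 6.1.** Let $M=1$, $\rho_0=1$ and $\rho_1=\rho\in(-1,1)$. Then
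$$\lambda_1=\pi,\qquad m_0=\frac{1+\rho}2,\qquad m_1=\frac{1-\rho}2,\qquad \alpha_1=1,\qquad s_1=n\,\frac{1+\rho}{1-\rho}.$$
For $n\ge2$ the line at $\pi$ is asymptotically Lorentzian with half-width $s_1/N$.

For $n=1$ and the standard weight, $w(-1)=2/\pi$ and $\theta_1(N)=(-1)^N$. A least favorable density exists for all large $N$, and the line at $\pi$ alternates between two limiting shapes.

For $n=1$ and $w\equiv1$, the critical case occurs exactly when $N$ is odd and $\rho\le0$. Theorem 6.1(ii) gives the concentrated mass $m_1(1-s_1)=-\rho$, which is precisely the atom of Example 3.1. So the hypothesis of Corollary 6.1 cannot be dropped.

## 7. Conclusions

For sequences with stationary increments and finitely many known moments, the least favorable spectrum passes from Burg's density at $N=0$ to a line spectrum with Capon's masses as $N\to\infty$. For $n\ge2$ Burg's density survives in the heights of the lines at nonzero frequencies, and the ratio of the two spectra gives their widths. For $n=1$ these lines retain a dependence on the phase of the horizon, and we have determined all their limiting shapes.

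The asymptotic results concern the single value $\xi(N)$, with $n$, $M$ and the moments fixed. For $n=1$ we have proved uniqueness of the limiting shapes, but not of the least favorable measure at a finite horizon. In the critical case we have not decided in general whether the concentrated mass is an atom at finite $N$ or a peak narrower than $1/N$.

## References

Burg, J.P., 1972. The relationship between maximum entropy spectra and maximum likelihood spectra. Geophysics 37, 375–376.

Burg, J.P., 1975. Maximum entropy spectral analysis. Ph.D. thesis, Stanford University.

Capon, J., 1969. High-resolution frequency-wavenumber spectrum analysis. Proceedings of the IEEE 57, 1408–1418.

Foias, C., Frazho, A.E., 1990. The commutant lifting approach to interpolation problems. Birkhäuser, Basel.

Franke, J., 1985a. Minimax-robust prediction of discrete time series. Z. Wahrscheinlichkeitstheor. Verw. Gebiete 68, 337–364.

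Franke, J., 1985b. ARMA processes have maximal entropy among time series with prescribed autocovariances and impulse responses. Advances in Applied Probability 17, 810–840.

Franke, J., Poor, H.V., 1984. Minimax-robust filtering and finite-length robust predictors. In: Robust and Nonlinear Time Series Analysis. Lecture Notes in Statistics 26, Springer, 87–126.

Georgiou, T.T., 2007. The maximum entropy ansatz in the absence of a time arrow: fractional-pole models. IEEE Transactions on Information Theory 53. arXiv:math/0601648.

Grenander, U., 1957. A prediction problem in game theory. Arkiv för Matematik 3, 371–379.

Hosoya, Y., 1978. Robust linear extrapolations of second-order stationary processes. Annals of Probability 6, 574–584.

Jones, W.B., Njåstad, O., Thron, W.J., 1989. Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. Bulletin of the London Mathematical Society 21, 113–152.

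Karlsson, J., Georgiou, T.T., 2013. Uncertainty bounds for spectral estimation. IEEE Transactions on Automatic Control 58. arXiv:1201.4469.

Krein, M.G., Nudel'man, A.A., 1977. The Markov moment problem and extremal problems. American Mathematical Society, Providence.

Lacoss, R.T., 1971. Data adaptive spectral analysis methods. Geophysics 36, 661–675.

Luz, M., Moklyachuk, M., 2013. Robust extrapolation problem for stochastic sequences with stationary increments. Contemporary Mathematics and Statistics 1(3), 123–150. arXiv:2510.16900.

Moklyachuk, M., 2015. Minimax-robust estimation problems for stationary stochastic sequences. Statistics, Optimization and Information Computing 3. arXiv:2406.17917.

Simon, B., 2005. Orthogonal polynomials on the unit circle. Part 1. American Mathematical Society, Providence.

Thorpe, B., 1998. The norm of powers of the indefinite integral operator on (0,1). Bulletin of the London Mathematical Society 30, 543–548.

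Vastola, K.S., Poor, H.V., 1984. Robust Wiener–Kolmogorov theory. IEEE Transactions on Information Theory 30, 316–327.

Yaglom, A.M., 1955. Correlation theory of processes with random stationary $n$th increments. Mat. Sbornik 37(1), 141–196.
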